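\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\expo}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differential Privacy by Dropping Records Alone:\\ The Exposure Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible accuracy lets a differentially private mechanism drop a few records before its error is measured. If no output error is allowed, the mechanism can only choose records to drop and then run the given randomized function unchanged. We ask how many drops are needed for $(\eps,\delta)$-differential privacy, in the worst case over functions whose output distributions lie in a given convex family on $k$ outcomes.

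The answer is governed by the \emph{exposure dimension} of the family: the number of records whose membership can be tested simultaneously through individual outcomes. Half this many drops are necessary. The dimension plus one, times $\mathrm{poly}(\log k,\log(1/\delta),1/\eps)$, is sufficient. The upper bound measures the dimension at a finer scale than the lower bound. For $\delta\le\eps^2/k$, the difference amounts to a constant factor in $\eps$ and a polynomial change in $\delta$. Neither bound depends on the size of the dataset or of the data universe.

The upper bound comes from a purely private mechanism that approximates a whole output distribution in relative error, down to a small additive floor. We also show that $O(r\log(r/\delta)/\eps)$ drops suffice, on any output space, if the output distributions span $r$ dimensions. This is optimal for small $\delta$. Our constructions are not computationally efficient.
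\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} is usually obtained by changing the computation: one adds noise to it, or replaces it by a more stable one. Bansal, Chunduru, Data and Prabhakaran \cite{BCDP21} proposed to charge some of the error to the input. A mechanism is \emph{flexibly accurate} for $f$ if its output on $x$ is distributed approximately as $f(X')$, where $X'$ is a random, slightly distorted version of $x$. Their main example of a distortion is dropping a few records. They gave mechanisms for deterministic statistics of a histogram, such as the maximum. The number of drops grows with the number of buckets, and hence exponentially with the dimension of the records.

\paragraph{Motivating drop rules.}
The definition in \cite{BCDP21} also covers randomized functions, and its strictest form makes a simple demand. An analyst supplies a randomized computation $f$, for instance one that fits a generative model and draws a sample from it. The curator secretly drops at most $\lambda$ records and runs $f$, with fresh coins, on the rest. Nothing else may be changed. Which computations can be made private in this way, and how large must $\lambda$ be?

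Consider records in $\{1,\dots,k\}$. For small $\delta$, reporting their maximum requires $\Omega(k)$ drops, since the output names a record. Now let $f$ report a uniformly random integer between $1$ and the maximum. This function is also far from private. It has the same outcomes, and its $k$ possible output distributions are linearly independent. Yet, as we shall see, polylogarithmically many drops make it private. So the answer is not determined by sensitivity, by the number of outcomes, or by linear dimension.

There is one evident obstruction. Suppose that each of $n$ records has an outcome of its own, which becomes noticeably more likely when that record is present, whatever the other records are. Dropping fewer than $n/2$ records leaves one of them in place most of the time, and its outcome then serves as a membership test. Our main result is that, up to polylogarithmic factors and a change of scale, this is the only obstruction.

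\subsection{Our Contributions}

\begin{itemize}
\item \textit{Characterization:} We define the exposure dimension of a family $\cP$ of distributions on $k$ outcomes (Definition~\ref{def:expo}). For every convex $\cP$, we bound the number of drops needed by the worst function with values in $\cP$. The lower bound is linear and the upper bound is nearly linear in this dimension, at two different scales (Theorem~\ref{thm:main}).

\item \textit{Releasing the distribution:} With a number of drops nearly linear in the exposure dimension, one can publish under pure DP a vector that, with high probability, approximates a mixture of the values of $f$ on large subsets. The error is multiplicative in every coordinate, down to a chosen floor (Theorem~\ref{thm:release}). This applies to every function from datasets over a finite universe into a convex subset of $[0,1]^k$.

\item \textit{A sharp bound for finite rank:} If the output distributions of $f$ span $r$ dimensions, then $O(r\log(r/\delta)/\eps)$ drops suffice, on any output space. This is optimal up to a constant for $r\ge2$ and $\delta\le(\eps/3r)^2$ (Theorem~\ref{thm:rank}).
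\end{itemize}

\subsection{How Far Dropping Alone Can Go}

\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Informal result:} Let $f$ have $b$-bit outputs. Suppose that mixtures of its output distributions can expose at most $E$ records at once, counting tests with likelihood ratio $e^{\Omega(\eps)}$ on outcomes of probability $\Omega(\eps^2\delta2^{-b})$. Then dropping $(E+1)\cdot\mathrm{poly}(b,\log(1/\delta),1/\eps)$ records makes $f$ $(\eps,\delta)$-DP.}}

\medskip
For example, let an arbitrary training procedure select one of $2^s$ generative models whose likelihoods are within a factor $\kappa$ of each other, and output a $b$-bit sample. The number of outcomes and the rank can both be exponential. The exposure dimension is only $O(\kappa^2s/\eps^2)$ (Lemma~\ref{lem:examples}).

\paragraph{Ideas behind the mechanism.}
A natural approach is to find a mixture that remains available after any few deletions, using Helly's theorem, and to select it with the exponential mechanism \cite{MT07}. This pays for the dimension once in each step. We avoid the first step. Our exponential mechanism ranges over sequences of small updates, and we use the fact that it returns an approximate \emph{local} maximum. We design a score whose local maxima are close to legal mixtures.

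The score needs a strongly convex potential of small range. Since DP is a multiplicative requirement, the potential has to be tuned to the unknown scale of every coordinate. We learn these scales in polylogarithmically many rounds. The key combinatorial fact (Lemma~\ref{lem:halving}) is that, once a vector dominates the remaining distributions on average, their exposure dimension at $B$ times that vector is smaller by a factor of about $B$ on most coordinates.

\subsection{Related Work and Paper Organization}

\paragraph{Related work.}
Accuracy relative to large subsets of the input has been studied for real-valued functions \cite{CD20,FDY22,KL23,LRSS25,SS25}. From Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} we take the device of fixing a noisy subset size, which makes the set of available answers monotone in the dataset. Our scores count deletions, as does the shifted inverse mechanism of \cite{FDY22}.

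The closest result is due to Afzali, Ashtiani and Smith \cite{AAS26}. For a function into a finite set $\mathcal Y\subseteq\mathbb R^d$, they privately output a point in the convex hull of its values, with $\tilde O(d^{2.5}8^{\log^*|\mathcal Y|}\log(1/\delta)/\eps)$ deletions. Applied to a rounded probability vector, this gives a rule that drops about $k^{2.5}$ records. For our problem, Theorem~\ref{thm:rank} reduces the exponent to $1$, and Theorem~\ref{thm:main} replaces $k$ by a parameter that can be exponentially smaller. Their guarantee is stronger in other respects: the released point lies exactly in the hull, and $f$ is evaluated only on subsets of the input.

Subsampling \cite{BBG18} and data-dependent suppression \cite{MPS26} have been analyzed as preprocessing for mechanisms that are already private. Bagging gives arbitrary algorithms with bounded outputs an average-case form of stability \cite{SBW24}. We assume nothing about the privacy of $f$, and obtain a worst-case guarantee. Membership tests are a standard source of lower bounds; see \cite{DSSUV15}.

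The exposure dimension is the fat-shattering dimension \cite{KS94} of truncated log-likelihoods, and we use the covering theorem of \cite{ABCH97}. Our score is modeled on Lasry--Lions regularization \cite{LL86}. Its updates resemble private multiplicative weights \cite{HR10}, whose transcripts have been used for pure DP in \cite{Fit26}. The divergence identity behind Theorem~\ref{thm:rank} is in the spirit of the formula for the Steiner point, which was applied to privacy in \cite{BMZ22}.

\paragraph{Paper organization.}
Section~\ref{sec:expo} introduces the exposure dimension. Section~\ref{sec:rules} defines drop rules and states the characterization. Section~\ref{sec:mech} presents the mechanisms. The main proofs are in Section~\ref{sec:proofs}, and two routine ones are in the appendices.

\section{Exposure Dimension}\label{sec:expo}

A distribution on $[k]=\{1,\dots,k\}$ is a vector in $[0,1]^k$. Inequalities and maxima of vectors are coordinatewise, and a scalar stands for a constant vector. We write $\Delta(Z)$ for the set of distributions on a finite set $Z$. All implied constants are absolute.

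\begin{defn}[Exposure dimension]\label{def:expo}
Let $\cP\subseteq[0,1]^k$, let $\xi>0$ be a \emph{gap}, and let $w\in(0,\infty)^k$ be a \emph{floor}. A set $I\subseteq[k]$ is \emph{$(\xi,w)$-exposed} by $\cP$ if there are thresholds $a_i\ge w_i$, $i\in I$, such that every \emph{pattern} $T\subseteq I$ has a \emph{witness} $p\in\cP$ with
\[
p_i\ge e^{\xi}a_i\quad(i\in T),\qquad\qquad p_i\le a_i\quad(i\in I\setminus T).
\]
The \emph{exposure dimension} $\expo(\cP;\xi,w)$ is the largest size of such a set.
\end{defn}

Subsets of exposed sets are exposed. The dimension cannot increase when $\cP$ shrinks, or when $\xi$ or $w$ grows.

\subsection{Examples}

The following two lemmas are proved in Appendix~\ref{app:examples}.

\begin{lem}\label{lem:box}
Let a convex set $\cP$ expose $I$ with gap $\xi$ and thresholds $a_i$. Then every point of $\prod_{i\in I}[a_i,e^\xi a_i]$ is the restriction to $I$ of a member of $\cP$.
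\end{lem}

\begin{lem}\label{lem:examples}
Let $\xi>0$ and $0<\sigma<1$.
\begin{enumerate}
\item If $\cP$ spans $r$ dimensions, then $\expo(\cP;\xi,\sigma)\le r$.
\item If $\cP$ consists of the distributions with $p_1\ge\dots\ge p_k$, then $\expo(\cP;\xi,\sigma)\le\ln(1/\sigma)/\xi$.
\item If $\cP$ is the convex hull of $N$ distributions, any two of which satisfy $p\le\kappa p'$, then $\expo(\cP;\xi,\sigma)\le8\kappa^2\ln N/\xi^2$.
\end{enumerate}
\end{lem}

The second family contains every output distribution of the uniform draw below the maximum.

\subsection{Covering Numbers}

For a floor $w$, define
\[
d_w(p,q)=\max_i\big|\ln\max(p_i,w_i)-\ln\max(q_i,w_i)\big|.
\]
A set is $(\xi,w)$-exposed exactly when the functions $i\mapsto\ln\max(p_i,w_i)$ fat-shatter it with margin $\xi/2$ on each side. If $w\ge\sigma$, each coordinate of these functions ranges over an interval of length at most $\ln(1/\sigma)$. The covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler therefore takes the following form.

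\begin{fact}[\cite{ABCH97}; see {\cite[Theorem 12.8]{AB99}}]\label{fact:cover}
There is a constant $C_0$ with the following property. Let $0<\xi,\sigma\le1/2$ and $w\ge\sigma$. Every $\cQ\subseteq[0,1]^k$ can be partitioned into at most
\[
\exp\Big(C_0\,\expo(\cQ;\xi,w)\,\ln^2\frac{k}{\xi\sigma}\Big)
\]
classes of $d_w$-diameter at most $4\xi$.
\end{fact}

When the dimension is $0$, the diameter of $\cQ$ is at most $\xi$, so one class is indeed enough.

\section{Drop Rules}\label{sec:rules}

A dataset is a finite multiset over a universe of records. Two datasets are neighbors if one arises from the other by removing one record. A mechanism $M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(x)\in T]\le e^\eps\Pr[M(x')\in T]+\delta$ for all neighbors $x,x'$ and all events $T$. It is $\eps$-DP, or purely private, if $\delta=0$. A randomized function $f$ assigns an output distribution $f(x)$ to each dataset $x$.

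\begin{defn}[Drop rule]
A \emph{$\lambda$-drop rule} $S$ assigns to each dataset $x$ a random subset $S(x)\subseteq x$ of size at least $|x|-\lambda$. The mechanism $f\circ S$ has output distribution $\sum_z\Pr[S(x)=z]\,f(z)$.
\end{defn}

In the terminology of \cite{BCDP21}, $f\circ S$ is $(\lambda/n,0,0)$-accurate for $f$ on inputs of size $n$, with respect to the drop distortion. The three parameters are the fraction of records dropped, the output error and the error probability. The subset is not published, and it is chosen before the coins of $f$ are tossed. In particular, one cannot reduce to deterministic functions by fixing those coins.

\subsection{The Characterization}

Let $\lambda^*(\cP;\eps,\delta)$ be the least $\lambda$ such that, for every universe and every $f$ with values in $\cP$, some $\lambda$-drop rule $S$ makes $f\circ S$ $(\eps,\delta)$-DP.

\begin{thm}\label{thm:main}
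There is a constant $C$ such that, for every nonempty convex family $\cP$ of distributions on $[k]$, every $0<\eps\le1$ and every $0<\delta\le1/2$,
\[
\frac12\,\expo\Big(\cP;4\eps,\frac{2\delta}{\eps}\Big)
\ \le\ \lambda^*(\cP;\eps,\delta)\ \le\
\Big(1+\expo\Big(\cP;\frac{\eps}{C},\frac{\eps^2\delta}{Ck}\Big)\Big)\cdot\frac{C}{\eps^4}\ln^{16}\frac{k}{\eps\delta}.
\]
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof-main}. To apply the upper bound to a given $f$, take $\cP$ to be the convex hull of its output distributions.

\begin{remark}
The two gaps differ by a constant factor. If $\delta\le\eps^2/k$, both floors lie between $\delta^2/C$ and $2\sqrt\delta$. This is the sense in which the theorem is a characterization; the dimension itself can change considerably between two scales. For $\delta\gg1/k$ both inequalities still hold, but the floors need not be polynomially related. The lower bound concerns the worst $f$ with values in $\cP$. We have not optimized the exponents in the upper bound.
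\end{remark}

\subsection{Two Reductions}

Write $Z_m(x)$ for the set of subsets of $x$ of size $m$. For a distribution $\mu$ on finitely many datasets, write $p(\mu)=\sum_z\mu(z)f(z)$. The next lemma is proved in Appendix~\ref{app:reduce}.

\begin{lem}\label{lem:reduce}
Let $0<\eps\le1$ and $0<\delta\le1/2$.
\begin{enumerate}
\item Suppose that $f$ can be made $(\eps,\delta)$-DP by a $\lambda$-drop rule whenever its universe is restricted to a finite set and its output is coarsened to a finite partition. Then the same holds for $f$ itself.
\item Suppose that for every $m\ge1$ there is a random map $S_m$, taking each $x$ with $|x|\ge m+\lambda_0$ into $Z_m(x)$, such that $f\circ S_m$ is $(\eps/2,\delta/2)$-DP on these datasets. Then $f$ can be made $(\eps,\delta)$-DP by dropping $\lambda_0+O(\ln(1/\delta)/\eps)$ records.
\end{enumerate}
\end{lem}

\section{Mechanisms}\label{sec:mech}

\subsection{Releasing an Output Distribution in Relative Error}\label{sec:release}

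The upper bound in Theorem~\ref{thm:main} follows from a mechanism that publishes a whole vector. Here $m$ is a public subset size.

\begin{thm}\label{thm:release}
Let $f$ map the datasets over a finite universe into a convex set $\cP\subseteq[0,1]^k$. Let $m\ge1$, $0<\eps\le1$, $0<\eta\le1/200$ and $0<\sigma,\gamma\le1/2$. Put
\[
E=\expo(\cP;\eta/40,\eta^2\sigma),\qquad \Lambda=\ln\frac{k}{\eta\sigma\gamma}.
\]
There are $\lambda_0=O\big((E+1)\Lambda^{16}/(\eps\eta^3)\big)$ and an $\eps$-DP mechanism with output $\hat p\in[0,2]^k$ such that the following holds. If $|x|\ge m+\lambda_0$, then with probability at least $1-\gamma$ there is $\mu\in\Delta(Z_m(x))$ with
\begin{equation}\label{eq:release}
e^{-22\eta}\,(p(\mu)+\sigma)\ \le\ \hat p\ \le\ e^{22\eta}\,(p(\mu)+\sigma).
\end{equation}
\end{thm}

Throughout this subsection and Sections~\ref{sec:proof-pot}--\ref{sec:proof-release}, we keep the notation of the theorem and set
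\[
\sigma_0=\eta^2\sigma,\qquad \xi=\eta/4,\qquad L=\ln(1/\sigma_0),\qquad A=4L+10.
\]
The set of \emph{levels} is $\cB=\{1,2,4,\dots,B_{\max}\}$, where $B_{\max}$ is the least power of two that is at least $1/\sigma_0$. Thus $L$, $A$ and $|\cB|$ are $O(\Lambda)$. By Fact~\ref{fact:cover}, we can fix $H$ with $E+1\le H=O((E+1)\Lambda^2)$ such that
\begin{equation}\label{eq:H}
\text{$\cP$ has a partition into at most $e^H$ classes of $d_{\sigma_0}$-diameter at most $\eta/10$.}
\end{equation}

The mechanism maintains a public set $Z$ of datasets of size $m$, and a public \emph{resolution} $u\in[2\sigma_0,1]^k$. A dataset $y$ is \emph{clean} if $Z_m(y)\subseteq Z$. Subsets of clean datasets are clean, and so are all datasets of size less than $m$. Let $\kappa_Z(x)$ be the least number of drops that makes $x$ clean.

\begin{defn}[Thinness]
The pair $(Z,u)$ is \emph{$D$-thin} if $\expo(f(Z);\xi,Bu/2)\le D/B$ for every $B\in\cB$.
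\end{defn}

\paragraph{A private step.}
Given a thin pair, we can locate a mixture up to a small relative error and an additive error of order $u/\eta$. We can also arrange that the mixture dominates, on average over a given set $Y$ of coordinates, all values of $f$ that survive some further drops.

\begin{lem}\label{lem:step}
Let $(Z,u)$ be $D$-thin, with $Z\ne\emptyset$ and $D\ge1$. Let $Y\subseteq[k]$, $0<\eps_1\le1$ and $0<\gamma_1\le1/2$. There are $\lambda_1=O(D\Lambda^4\ln(k/\gamma_1)/\eps_1)$, not depending on $Z,u,Y$, and an $\eps_1$-DP mechanism with output $q\in[0,1]^k$ such that the following holds. If $|x|\ge m+\kappa_Z(x)+\lambda_1$, then with probability at least $1-\gamma_1$ there are a clean $y\subseteq x$ with $|x|-|y|\le\kappa_Z(x)+\lambda_1$ and a mixture $p=p(\mu^*)$, $\mu^*\in\Delta(Z_m(y))$, satisfying
\begin{align}
|p_i-q_i|&\le9\eta(p_i+q_i)+3u_i/\eta&&\text{for all }i\in[k],\label{eq:close}\\
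\sum_{i\in Y}\frac{f_i(z)}{u_i+p_i}&\le\frac A2\,|Y|&&\text{for all }z\in Z_m(y).\label{eq:dominate}
\end{align}
\end{lem}

\paragraph{A public step.}
Domination on average gives thinness on most coordinates. This is where the convexity of $\cP$ enters.

\begin{lem}\label{lem:halving}
Let $\cQ\subseteq\cP$ and $Y\subseteq[k]$. Let $v\ge\sigma_0$ be a vector with $\sum_{i\in Y}p_i/v_i\le A|Y|$ for all $p\in\cQ$. For every $t>0$ and $0<\rho\le1$ there is $Y'\subseteq Y$ with $|Y'|\le\rho|Y|$ such that every subset of $Y\setminus Y'$ that is $(\xi,\max(tv,\sigma_0))$-exposed by $\cQ$ has size at most $1600HA/(\rho\xi t)$.
\end{lem}

\paragraph{The full mechanism.}
Algorithm~\ref{alg:release} alternates the two steps. It accumulates the released vectors in a guide $v$, which it halves after every phase. The initial guide thus fades away, while each phase restores the thinness needed by the next. The parameters are
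\[
J=\lceil\log_2(1/\sigma)\rceil,\quad \ell=\lfloor\log_2k\rfloor+1,\quad \tau=\frac{\eta^2}{J\ell},\quad \rho=\frac1{2|\cB|},\quad D=\frac{6400\,\ell HA}{\rho\xi\tau},
\]
together with $\eps_1=\eps/(J\ell)$ and $\gamma_1=\gamma/(J\ell)$. We analyze the algorithm in Section~\ref{sec:proof-release}.

\begin{algorithm}[ht]
\caption{Relative-Error Release}\label{alg:release}
\textbf{Input:} A dataset $x$.\qquad \textbf{Output:} A vector $\hat p\in[0,2]^k$.
\begin{algorithmic}[1]
\State $Z\gets$ all datasets of size $m$;\quad $v\gets(1,\dots,1)$
\For{$j=1,\dots,J$}
 \State $u\gets\tau v+2\sigma_0$;\quad $Y\gets[k]$
 \For{$a=1,\dots,\ell$}
  \State $q^{j,a}\gets$ the output of Lemma~\ref{lem:step} for $(Z,u,Y)$ on $x$, or $0$ if $Z=\emptyset$
  \State $v\gets v+q^{j,a}$
  \State $Z\gets\{z\in Z:\sum_{i\in Y}f_i(z)/v_i\le A|Y|\}$
  \State $Y\gets$ the union, over $B\in\cB$, of the sets $Y'$ of Lemma~\ref{lem:halving} for $\cQ=f(Z)$ and $t=B\tau/4$
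 \EndFor
 \State $v\gets v/2$
\EndFor
\State Return $\bar q+\sigma$, where $\bar q$ is the average of the $q^{j,a}$ with weights proportional to $2^j$
\end{algorithmic}
\end{algorithm}

\subsection{Functions of Finite Rank}

The \emph{rank} of a randomized function is the dimension of the linear span of its output distributions. It is at most the number of outcomes. In terms of the rank, a different argument removes the large logarithmic factors and allows infinite output spaces. We give it in Section~\ref{sec:proof-rank}.

\begin{thm}\label{thm:rank}
Let $0<\eps\le1$ and $0<\delta\le1/2$. Every randomized function of rank at most $r$ can be made $(\eps,\delta)$-DP by dropping $O(r\ln(r/\delta)/\eps)$ records. If $r\ge2$ and $\delta\le(\eps/3r)^2$, then some function with $r$ outcomes requires at least $(r-1)\ln(1/\delta)/(2\eps)$ drops.
\end{thm}

Applying the theorem to $f$ followed by rounding to a net gives flexible accuracy for arbitrary functions. The cost depends on the output space and not on the records.

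\begin{corol}
Let $f$ be a randomized function into a metric space that is covered by $N$ balls of radius $\beta$. For $\eps,\delta$ as above, $f$ has an $(\eps,\delta)$-DP mechanism that is $(\lambda/n,\beta,0)$-accurate on inputs of size $n$, in the sense of \cite{BCDP21}, with $\lambda=O(N\ln(N/\delta)/\eps)$.
\end{corol}

\section{Proofs}\label{sec:proofs}

\subsection{A Potential for Thin Pairs}\label{sec:proof-pot}

The proof of Lemma~\ref{lem:step} needs a convex function whose near-minimizers are close in relative error.

\begin{lem}\label{lem:pot}
Let $(Z,u)$ be $D$-thin, with $Z\neq\emptyset$ and $D\ge1$. There are a number $1\le R=O(D\Lambda^3)$, not depending on $Z,u$, and a continuous convex function $\Psi:\Delta(Z)\to[0,R]$ with the following property. Let $F$ be the sum of $\Psi$ and a convex function, and let $\mu^*$ minimize $F$ over a convex subset of $\Delta(Z)$. Then, for all $\mu$ in that subset and all $i\in[k]$,
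\begin{equation}\label{eq:growth}
|p_i(\mu)-p_i(\mu^*)|\ \le\ 9\eta\,p_i(\mu^*)+3u_i+\frac{2u_i}{\eta}\big(F(\mu)-F(\mu^*)\big).
\end{equation}
\end{lem}

\begin{proof}
For each level $B$, Fact~\ref{fact:cover} partitions $Z$ into $\exp(O(D\Lambda^2/B))$ classes on which $f$ has $d_{Bu/2}$-diameter at most $\eta$. Let $\pi_B$ be the common refinement of these partitions over all levels $B'\ge B$. Then $\pi_B$ refines $\pi_{2B}$, and summing a geometric series gives $\ln|\pi_B|=O(D\Lambda^2/B)$. Define
\[
\Psi(\mu)=\sum_{B\in\cB}B\Big(\ln|\pi_B|+\sum_{Q\in\pi_B}\mu(Q)\ln\mu(Q)\Big).
\]
This function is convex, with values between $0$ and $O(D\Lambda^2|\cB|)$.

For $a,b\ge0$ we have $a\ln a+b\ln b-(a+b)\ln\frac{a+b}2\ge\frac{(a-b)^2}{2(a+b)}$, reading $0/0$ as $0$. This follows from $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ on $[-1,1]$. Since $F(\frac{\mu+\mu^*}2)\ge F(\mu^*)$, we obtain
\begin{equation}\label{eq:chi}
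F(\mu)-F(\mu^*)\ \ge\ F(\mu)+F(\mu^*)-2F\Big(\frac{\mu+\mu^*}2\Big)\ \ge\ \frac\chi2,
\end{equation}
where
\[
\chi=\sum_{B\in\cB}B\sum_{Q\in\pi_B}\frac{(\mu(Q)-\mu^*(Q))^2}{\mu(Q)+\mu^*(Q)}.
\]

Fix $i$. For $z\in Z$, let $B(z)$ be the largest level $B$ such that $f_i\ge Bu_i$ somewhere on the $\pi_B$-class of $z$. If there is none, let $B(z)=1$. Let $Q(z)$ be the class of $z$ in $\pi_{B(z)}$. Because the partitions are nested, $B(\cdot)$ is constant on $Q(z)$. So the sets $Q(z)$ form a partition $\pi$ of $Z$.

Let $Q\in\pi$ have level $B$, and put $\phi_Q=\max_{z\in Q}f_i(z)$. We claim that
\begin{equation}\label{eq:phi}
\phi_Q\le2Bu_i,\qquad\text{and}\qquad 0\le\phi_Q-f_i(z)\le2\eta f_i(z)+u_i\quad\text{for }z\in Q.
\end{equation}
The first bound follows from the maximality of $B$, or from $B_{\max}u_i\ge1$ at the top level. For the second, either $\phi_Q<u_i$ and there is nothing to prove, or $\phi_Q\ge Bu_i$. In the latter case $\max(f_i(z),Bu_i/2)\ge e^{-\eta}\phi_Q>Bu_i/2$, so $f_i(z)\ge e^{-\eta}\phi_Q$.

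Write $p=p_i(\mu)$ and $p^*=p_i(\mu^*)$. Using \eqref{eq:phi} and the inequality $|a-b|\le\eta(a+b)+\frac{(a-b)^2}{4\eta(a+b)}$, we get
\begin{align*}
|p-p^*|&\le2\eta(p+p^*)+u_i+\sum_{Q\in\pi}\phi_Q\,|\mu(Q)-\mu^*(Q)|\\
&\le2\eta(p+p^*)+u_i+\eta\big((1+2\eta)(p+p^*)+2u_i\big)+\frac{u_i\chi}{2\eta}\\
&\le4\eta(p+p^*)+2u_i+\frac{u_i\chi}{2\eta}.
\end{align*}
Substituting $p+p^*\le2p^*+|p-p^*|$ and rearranging gives $|p-p^*|\le9\eta p^*+3u_i+u_i\chi/\eta$. Now apply \eqref{eq:chi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step} -- Sampling a Local Maximum}

\paragraph{The mechanism.}
Take $\Psi$ and $R$ from Lemma~\ref{lem:pot}, and define
\[
V(\mu)=\Psi(\mu)+\frac{R}{|Y|}\sum_{i\in Y}\ln\frac{2}{u_i+p_i(\mu)},
\]
omitting the second term if $Y=\emptyset$. That term is convex, and $0\le V\le R_1:=R(1+L)$. For $\theta\in\mathbb R^k$ and clean $y$ with $|y|\ge m$, put
\[
\Phi(\theta)=\max_{\mu\in\Delta(Z)}\big(\ip\theta{p(\mu)}-V(\mu)\big),\qquad
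G_y(\theta)=\min_{\mu\in\Delta(Z_m(y))}\big(\ip\theta{p(\mu)}+V(\mu)\big),
\]
and $h_y=G_y-\Phi$. Evaluating both objectives at the same $\mu$ shows that $h_y\le2R_1$. For $|y|<m$ set $h_y=2R_1$. Then $h_y$ can only increase when $y$ shrinks, and $h_y(0)\ge0$.

Let $K=\ln(8k/\gamma_1)$, $c=\eps_1/K$ and $\lambda_1=\lceil(2R_1+1)/c\rceil$. The score is
\[
s_x(\theta)=\max_{y\subseteq x\text{ clean}}\big(h_y(\theta)-c(|x|-|y|)\big).
\]
A \emph{move} is one of the $2k$ vectors $\pm\frac{\eta}{2u_i}e_i$, where $e_i$ is a standard basis vector. For a finite word $\omega$ of moves, let $\theta_\omega$ be their sum. Sample $\omega$ with probability proportional to the weight
\[
(4k)^{-|\omega|}\exp\big(Ks_x(\theta_\omega)\big).
\]
The total weight is finite, since $\sum_\omega(4k)^{-|\omega|}=2$ and $s_x\le2R_1$. Output $q=p(\mu)$, where $\mu$ attains $\Phi(\theta_\omega)$ and ties are broken independently of $x$.

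\paragraph{Differential privacy.}
Let $x'$ be $x$ with one record removed. A clean subset of $x'$ is a clean subset of $x$, so $s_x\ge s_{x'}-c$. If $y\subseteq x$ is clean, then $y'=y\cap x'$ is clean, $h_{y'}\ge h_y$, and $|x'|-|y'|\le|x|-|y|$. So $s_x\le s_{x'}$. Hence the probabilities of any word under $x$ and $x'$ are within a factor $e^{Kc}=e^{\eps_1}$. The output is a function of the word.

\paragraph{Two likely events.}
Write $\kappa=\kappa_Z(x)$. The empty word has score at least $-c\kappa$. So the words with score below $-c\kappa-1$ have total probability at most $2e^{-K}\le\gamma_1/2$.

Call a word \emph{improvable} if appending some move raises its score by at least $1$. Appending the first such move is an injective map on improvable words, and it multiplies the weight by at least $e^K/(4k)=2/\gamma_1$. So improvable words also have total probability at most $\gamma_1/2$.

Assume from now on that $\omega$ is not improvable and that $\theta=\theta_\omega$ has $s_x(\theta)\ge-c\kappa-1$. Let $y$ attain $s_x(\theta)$. Then
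\[
c(|x|-|y|)=h_y(\theta)-s_x(\theta)\le2R_1+c\kappa+1,
\]
so $|x|-|y|\le\kappa+\lambda_1$ and $|y|\ge m$. Since $|x|-|y|\ge\kappa$, we also have $h_y(\theta)\ge-1$. Let $\mu^*$ attain $G_y(\theta)$, and let $p=p(\mu^*)$.

\paragraph{Proof of \eqref{eq:close}.}
Fix $i$, and let $t=\pm\eta/(2u_i)$ have the sign of $p_i-q_i$. Apply \eqref{eq:growth}, multiplied by $|t|$, to $F(\mu)=V(\mu)+\ip\theta{p(\mu)}$ on $\Delta(Z_m(y))$ and to $F(\mu)=V(\mu)-\ip\theta{p(\mu)}$ on $\Delta(Z)$. This gives
\begin{align*}
G_y(\theta+te_i)&\ge G_y(\theta)+tp_i-|t|(9\eta p_i+3u_i),\\
\Phi(\theta+te_i)&\le\Phi(\theta)+tq_i+|t|(9\eta q_i+3u_i).
\end{align*}
Since $\omega$ is not improvable,
\[
1>s_x(\theta+te_i)-s_x(\theta)\ge h_y(\theta+te_i)-h_y(\theta)\ge|t|\big(|p_i-q_i|-9\eta(p_i+q_i)-6u_i\big).
\]
As $6u_i+2u_i/\eta\le3u_i/\eta$, this proves \eqref{eq:close}.

\paragraph{Proof of \eqref{eq:dominate}.}
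Let $Y\ne\emptyset$ and $z\in Z_m(y)$. We have $\ip\theta{f(z)}\le\Phi(\theta)+R_1$, and $\ip\theta p\ge G_y(\theta)-R_1\ge\Phi(\theta)-1-R_1$. Move $\mu^*$ a fraction $s$ of the way towards the point mass at $z$. In the objective defining $G_y$, the linear term grows by at most $s(2R_1+1)$, and by convexity $\Psi$ grows by at most $sR$. The objective cannot decrease. Dividing by $s$ and letting $s\to0$, we find
\[
\frac R{|Y|}\sum_{i\in Y}\frac{f_i(z)-p_i}{u_i+p_i}\le2R_1+1+R.
\]
So the average of $f_i(z)/(u_i+p_i)$ over $Y$ is at most $1+2(1+L)+2=A/2$.\qed

\subsection{Proof of Lemma~\ref{lem:halving} -- Domination Gives Thinness}

The idea is to average witnesses for many disjoint exposed sets. Each witness is of order $tv$ on its own set and typically of order $Av/\rho$ on the others. So the average still reveals most of every pattern, and too many such sets would contradict \eqref{eq:H}.

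Put
\[
g=\max\Big(1,\Big\lfloor\frac{\rho\xi t}{80A}\Big\rfloor\Big)\ \ge\ \frac{\rho\xi t}{160A},\qquad n=\Big\lfloor\frac{10H}g\Big\rfloor+1.
\]
Take a maximal family $I_1,\dots,I_s$ of disjoint $n$-element subsets of $Y$ that are $(\xi,\max(tv,\sigma_0))$-exposed by $\cQ$. Fix thresholds $a_i$ and witnesses for them, and let $Y'$ be their union. An exposed subset of $Y\setminus Y'$ has size at most $n-1\le1600HA/(\rho\xi t)$. It remains to prove $sn\le\rho|Y|$.

Suppose that $sn>\rho|Y|$, so that $s\ge1$. The witness of the full pattern on $I_1$ shows that $nt\le A|Y|$. Hence $s>\rho t/A$, and therefore $s\ge g$.

Choose distinct indices $l_1,\dots,l_g\in[s]$ uniformly at random. Then choose independent uniform patterns $T_j\subseteq I_{l_j}$, and let $p^j$ be their witnesses. Call $i\in I_{l_j}$ \emph{spoiled} if
\[
\sum_{j'\ne j}p^{j'}_i\ \ge\ \xi tv_i/2.
\]
If $g=1$, nothing is spoiled. Otherwise, fix $j\ne j'$ and condition on $l_{j'}$ and $T_{j'}$. The index $l_j$ is uniform over $s-1\ge s/2$ values, so
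\[
\mathbb E\sum_{i\in I_{l_j}}\frac{p_i^{j'}}{v_i}\ \le\ \frac{2A|Y|}s\ \le\ \frac{2An}\rho .
\]
The expected number of spoiled coordinates is then at most $4g^2An/(\rho\xi t)\le gn/20$. In either case, fix the indices so that the expectation over the patterns is at most $gn/20$. At least half of the $2^{gn}$ joint patterns have at most $gn/10$ spoiled coordinates. Call these patterns \emph{good}.

Each joint pattern gives a point $P=\frac1g\sum_jp^j$, which lies in $\cP$ by convexity. If $i\in T_j$, then $P_i\ge e^\xi a_i/g$. If $i\in I_{l_j}\setminus T_j$ is unspoiled, then $P_i\le e^{\xi/2}a_i/g$, because $a_i\ge tv_i$. Moreover $a_i/g\ge\sigma_0$. This is immediate for $g=1$, and otherwise follows from $g\le t$ and $v\ge\sigma_0$.

Thus, if two joint patterns disagree at a coordinate that is unspoiled in both, their points are at $d_{\sigma_0}$-distance at least $\xi/2>\eta/10$. So two good patterns whose points lie in the same class of \eqref{eq:H} differ in at most $gn/5$ coordinates. A Hamming ball of that radius has at most $2^{0.73gn}$ elements. Therefore
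\[
e^H\,2^{0.73gn}\ \ge\ 2^{gn-1}.
\]
Since $H\ge1$, this gives $gn\le10H$, contradicting the choice of $n$.\qed

\subsection{Proof of Theorem~\ref{thm:release} -- Relative-Error Release}\label{sec:proof-release}

Let $v^j$ be the guide at the start of phase $j$, and let $v^{J+1}$ be its final value. By induction, $2^{1-j}\le v^j\le\ell$. In particular $v^j\ge\sigma$ for $j\le J$. So throughout every phase,
\begin{equation}\label{eq:u}
2\sigma_0\le u\le1\qquad\text{and}\qquad u\le3\eta^2v.
\end{equation}

\paragraph{Thinness.}
We show that $(Z,u)$ is $D$-thin at every call, whatever the earlier outputs were. As $Z$ only shrinks, it is enough to check this at the start of each phase.

In phase $1$ we have $Bu/2\ge\max(B\tau/2,\sigma_0)$. Exposed sets therefore have size at most $E$, and are empty if $B\tau>2$. So their size is at most $2E/(B\tau)\le D/B$.

Now suppose phase $j<J$ has ended. The update of $Z$ ensures the hypothesis of Lemma~\ref{lem:halving} in each iteration. By the choice of $\rho$, each iteration at least halves $|Y|$. So $Y$ is empty after $\ell$ iterations, and every coordinate has left $Y$ in one of them. Every guide $v$ used in phase $j$ satisfies $v\le2v^{j+1}$, so the new resolution satisfies
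\[
Bu/2\ \ge\ \max(B\tau v/4,\sigma_0).
\]
Let $I$ be $(\xi,Bu/2)$-exposed by the current $f(Z)$. By Lemma~\ref{lem:halving}, the part of $I$ that left $Y$ in any one iteration has size at most $6400HA/(\rho\xi B\tau)=D/(\ell B)$. Hence $|I|\le D/B$.

\paragraph{Differential privacy.}
The dataset is used only in $J\ell$ calls, each of them $\eps_1$-DP. The parameters of each call are determined by the earlier outputs. By composition, the mechanism is $\eps$-DP.

\paragraph{Number of drops.}
Let $\lambda_0=J\ell\lambda_1$. We have $D=O((E+1)\Lambda^7/\eta^3)$, so $\lambda_1=O((E+1)\Lambda^{14}/(\eps\eta^3))$, and $\lambda_0$ is as stated.

Let $|x|\ge m+\lambda_0$. We claim that if the first $n$ calls succeed, then $\kappa_Z(x)\le n\lambda_1$ afterwards. This holds for $n=0$. Suppose it holds for some $n<J\ell$. Then $x$ has a clean subset of size at least $m$, so $Z\ne\emptyset$, and the accuracy guarantee of Lemma~\ref{lem:step} applies to the next call. Suppose this call succeeds, with $y,p,q$ as in the lemma, and let $v$ be the guide before the call. By \eqref{eq:close} and \eqref{eq:u},
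\[
(1-9\eta)p\le(1+9\eta)q+9\eta v,
\]
and so $u+p\le2(v+q)$. By \eqref{eq:dominate}, every $z\in Z_m(y)$ survives the update of $Z$. Thus $y$ stays clean, which proves the claim. It follows that all calls succeed with probability at least $1-\gamma$.

\paragraph{Accuracy.}
Suppose all calls succeed. Give each call of phase $j$ the weight $w_j=2^{j-J-1}$. The total weight is $W=\ell(1-2^{-J})\ge1/2$. Let $\bar p$ be the weighted average of the mixtures $p$ from all calls. Then $\bar p=p(\mu)$ for some $\mu\in\Delta(Z_m(x))$. Also,
\[
w_jv^j\ \le\ v^{J+1}\ =\ 2^{-J}+W\bar q\ \le\ W(2\sigma+\bar q).
\]
Averaging \eqref{eq:close}, with $u=\tau v^j+2\eta^2\sigma$ in phase $j$, gives coordinatewise
\[
|\bar p-\bar q|\ \le\ 9\eta(\bar p+\bar q)+\frac{3\tau}\eta\,J\ell\,(2\sigma+\bar q)+6\eta\sigma\ \le\ 9\eta(\bar p+\sigma)+12\eta(\bar q+\sigma).
\]
For $\eta\le1/200$, both $\frac{1+9\eta}{1-12\eta}$ and $\frac{1+12\eta}{1-9\eta}$ are at most $e^{22\eta}$. This proves \eqref{eq:release}.\qed

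\subsection{Proof of Theorem~\ref{thm:main} -- The Characterization}\label{sec:proof-main}

\paragraph{Upper bound.}
By Lemma~\ref{lem:reduce}, we may take the universe to be finite, and it is enough to construct the maps $S_m$. Run the mechanism of Theorem~\ref{thm:release} with privacy parameter $\eps/4$, with $\eta=\eps/200$, and with $\sigma=\gamma=\delta/(12k)$. It has countably many possible outputs. If its output satisfies \eqref{eq:release} for some $\mu\in\Delta(Z_m(x))$, draw $S_m(x)$ from one such $\mu$. Otherwise return any member of $Z_m(x)$.

Let $P(x)$ be the distribution of $f\circ S_m$ on $x$, and let $M(x)$ be the expectation of $\hat p$. For neighbors $x,x'$ of size at least $m+\lambda_0$,
\[
P(x)\le e^{22\eta}M(x)+\gamma,\qquad M(x)\le e^{\eps/4}M(x'),\qquad M(x')\le e^{22\eta}(P(x')+\sigma)+2\gamma.
\]
The middle inequality is pure DP, and the other two follow from \eqref{eq:release}. Since $\eps/4+44\eta\le\eps/2$, we get $P(x)\le e^{\eps/2}P(x')+6\sigma$. Summing over the outcomes in any event shows that $f\circ S_m$ is $(\eps/2,\delta/2)$-DP. Substituting the parameters into $\lambda_0$ gives the bound.

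\paragraph{Lower bound.}
Let $I\ne\emptyset$ be $(4\eps,2\delta/\eps)$-exposed, with thresholds $a_i$. Take $I$ as the universe. By Lemma~\ref{lem:box}, we can choose $f(z)\in\cP$ so that, for each $i\in I$, we have $f_i(z)=e^{4\eps}a_i$ if $i\in z$ and $f_i(z)=a_i$ otherwise.

Let $S$ drop at most $|I|/2$ records. On the dataset $x=I$, it keeps some record $i$ with probability at least $1/2$. So outcome $i$ has probability at least
\[
\frac{1+e^{4\eps}}2\,a_i\ \ge\ e^{2\eps}a_i\ \ge\ e^\eps a_i+\eps a_i\ >\ e^\eps a_i+\delta.
\]
On the neighbor $I\setminus\{i\}$ its probability is exactly $a_i$. Thus $f\circ S$ is not $(\eps,\delta)$-DP. Padding with records that $f$ ignores gives the same conclusion on datasets of any larger size.\qed

\subsection{Proof of Theorem~\ref{thm:rank} -- Finite Rank}\label{sec:proof-rank}

Restriction and coarsening do not increase the rank. By Lemma~\ref{lem:reduce}, we may take the universe and the output space to be finite, fix $m\ge1$, and construct $S_m$. Let $\mathcal F$ be the finite set of values of $f$ on datasets of size $m$, and let $\mathcal V$ be its span, with the Euclidean inner product. We may assume that $\dim\mathcal V=r\ge2$, since in dimension one $\mathcal F$ is a single point. Put $\gamma=\delta/12$ and $\lambda_0=\lceil(2r/\eps)\ln(3r/\gamma)\rceil$, and let $|x|\ge m+\lambda_0$.

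\paragraph{A polytope of tests.}
Choose a basis $b_1,\dots,b_r\in\mathcal F$ with the largest absolute determinant, and let $o$ be its average. By Cramer's rule, every $p\in\mathcal F$ has coefficients in $[-1,1]$ in this basis. Define
\[
\Theta=\{\theta\in\mathcal V:\ \ip\theta p\ge0\text{ for all }p\in\mathcal F,\ \ \ip\theta o\le1\}.
\]
For $\theta\in\Theta$ and $p\in\mathcal F$, we have $0\le\ip\theta p\le r\ip\theta o$. So $\Theta$ is a bounded polytope. It has an interior point, namely the $\theta$ with $\ip\theta p=1/2$ for all $p\in\mathcal F$.

Its facets are the \emph{top}, where $\ip\theta o=1$, and the \emph{sides}. Each side has a unique member of $\mathcal F$ as an inward normal. Denote this member by $\nu(\theta)$ for $\theta$ on that side. Let $\alpha$ be surface area on the sides, divided by $\|\nu(\theta)\|$.

\paragraph{A purely private distribution.}
Put $g(z)=(1-\gamma)f(z)+\gamma o$. Say that $z$ \emph{passes} $\theta$ if $\ip\theta{g(z)}<\gamma/2$. Let $d_x(\theta)$ be the least number of drops from $x$ after which no subset of size $m$ passes $\theta$. Define
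\[
w_x=e^{\eps d_x/2},\qquad N_x=\int w_x\,d\alpha,\qquad P_x=\frac1{N_x}\int w_x\,\nu\,d\alpha.
\]
Then $P_x$ is a probability distribution. Adding a record raises $d_x(\theta)$ by $0$ or $1$, so $P_x\le e^{\eps/2}P_{x'}$ for all neighbors $x,x'$.

\paragraph{The divergence identity.}
The hyperplanes $\ip\theta{g(z)}=\gamma/2$, for $z\in Z_m(x)$, cut $\Theta$ into cells, and $w_x$ is constant inside each cell. None of these hyperplanes contains a facet of $\Theta$. For any polytope, the outward unit normals of the facets, weighted by area, sum to zero. Multiply this identity for each cell by the value of $w_x$ in that cell, and add.

The sides contribute $-N_xP_x$. Nothing passes near the top, so $w_x=1$ there. Hence the top contributes $N_0\,o$, where $N_0$ is its area divided by $\|o\|$. A wall between two cells contributes a nonnegative multiple of some $g(z)$, because $w_x$ is at least as large on the side where $z$ passes. Therefore
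\begin{equation}\label{eq:div}
N_xP_x=N_0\,o+\sum_{z\in Z_m(x)}c_z\,g(z),\qquad c_z\ge0.
\end{equation}
Comparing total masses gives $N_x=N_0+\sum_zc_z$. The same argument with constant weights shows that $\alpha$ has total mass $N_0$.

\paragraph{The rule.}
On $\frac{\gamma}{3r}\Theta$ every $z$ passes, so $d_x\ge\lambda_0$ there. The sides of this scaled copy lie in the sides of $\Theta$. Hence
\[
N_x\ \ge\ e^{\eps\lambda_0/2}\Big(\frac\gamma{3r}\Big)^{r-1}N_0\ \ge\ \frac{N_0}\gamma .
\]
Let $S_m(x)=z$ with probability proportional to $c_z$. By \eqref{eq:div}, the distribution of $f\circ S_m$ on $x$ is within total variation distance $2\gamma$ of $P_x$. Since $2\gamma(1+e^{\eps/2})\le\delta/2$, the mechanism $f\circ S_m$ is $(\eps/2,\delta/2)$-DP. This proves the upper bound.

\paragraph{Lower bound.}
We use the standard group privacy argument. Let the universe be $[r-1]$, let $f$ output the maximum, and let $f$ output $0$ on the empty dataset. Suppose a $\lambda$-drop rule makes $f$ $(\eps,\delta)$-DP. Let $x$ contain $t=\lfloor\lambda/(r-1)\rfloor+1$ copies of each element. Since $|x|>\lambda$, some outcome $i\ge1$ has probability at least $1/r$. After the $t$ copies of $i$ are removed, its probability is $0$. Applying the DP inequality $t$ times gives
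\[
\frac1r\le\delta\,\frac{e^{\eps t}-1}{e^\eps-1}\le\frac{\delta e^{\eps t}}\eps .
\]
For $\delta\le(\eps/3r)^2$ this implies $e^{\eps t}\ge3/\sqrt\delta$, so $t-1\ge\ln(1/\delta)/(2\eps)$. Finally, $\lambda\ge(r-1)(t-1)$.\qed

\appendix

\section{Details Omitted from Section~\ref{sec:expo}}\label{app:examples}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Restrict all vectors to $I$. Suppose that a point $b$ of the box lies outside the convex hull of the $2^{|I|}$ witnesses. Then some $\theta$ satisfies $\ip\theta p<\ip\theta b$ for every witness $p$. The witness of the pattern $\{i:\theta_i>0\}$ violates this.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Let $I$ be exposed with thresholds $a_i$, and let $n=|I|\ge1$.

(1) By Lemma~\ref{lem:box}, the restriction to $I$ of the convex hull of $\cP$ contains an $n$-dimensional box. So $n\le r$.

(2) For $i<j$ in $I$, the witness of $\{j\}$ gives $e^\xi a_j\le p_j\le p_i\le a_i$. The first threshold is at most $e^{-\xi}$ and the last is at least $\sigma$. Hence $\sigma\le e^{-\xi n}$.

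(3) Some mixture has $i$th coordinate at most $a_i$, so each of the $N$ distributions satisfies $p_i/a_i\le\kappa$. For independent uniform signs $s_i$, let $X=\max_{p\in\cP}\sum_{i\in I}s_ip_i/a_i$. The witnesses show that $\mathbb EX\ge n(e^\xi-1)/2\ge n\xi/2$. The maximum is attained at one of the $N$ distributions, so the usual bound on a maximum of subgaussian variables gives $\mathbb EX\le\kappa\sqrt{2n\ln N}$. Comparing the two bounds proves the claim.
\end{proof}

\section{Details Omitted from Section~\ref{sec:rules}}\label{app:reduce}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
(1) The set of $\lambda$-drop rules is a product of finite-dimensional simplices, one for each dataset, and is therefore compact. The DP inequality for a given pair of neighbors and a given event defines a closed subset. Finitely many such inequalities involve only finitely many records and a finite partition of the output space, so by assumption they can be satisfied together. By compactness, all of them can.

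(2) We choose the size with a discrete version of the shifted, truncated Laplace noise of \cite{BCDP21}. Assume that $\lambda_0$ is an integer, and let $t=\lceil(2/\eps)\ln(2/\delta)\rceil$. Draw $N\in\{0,\dots,2t\}$ with probability proportional to $e^{-\eps|N-t|/2}$, and set
\[
m=\max(0,\,|x|-\lambda_0-1-N).
\]
Return $S_m(x)$, where $S_0(x)=\emptyset$. This drops at most $\lambda_0+2t+1$ records.

Each endpoint of the range of $N$ has probability at most $\delta/2$, so $m$ is $(\eps/2,\delta/2)$-DP. Whenever $m\ge1$ can be drawn on $x$, both $x$ and all its neighbors are in the domain of $S_m$. Fix a neighbor $x'$ and an event $T$. For those $m$ that can be drawn on $x$, let
\[
\psi(m)=\min\big(1,\ e^{\eps/2}\Pr[(f\circ S_m)(x')\in T]\big),
\]
and let $\psi(m)=0$ otherwise. Then
\[
\Pr[(f\circ S)(x)\in T]\le\mathbb E_x\psi(m)+\frac\delta2\le e^{\eps/2}\,\mathbb E_{x'}\psi(m)+\delta\le e^\eps\Pr[(f\circ S)(x')\in T]+\delta.\qedhere
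\]
\end{proof}

\end{document}
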